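\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Rs}{\mathscr{R}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Small feedback and uniform ensemble reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(A(\theta),B(\theta))$ be a continuous family of reachable pairs of complex matrices. We ask whether an arbitrarily small continuous complex feedback $F(\theta)$ can make $(A+BF,B)$ uniformly ensemble reachable. Suppose first that the parameter space is a finite graph, such as a Jordan arc or a Jordan curve. Then the suitable feedbacks are dense in the supremum norm, unless $\ker B(\theta)$ is a fixed hyperplane along some arc, in which case they are nowhere dense. A suitable feedback exists if and only if there is no Jordan curve along which $\ker B(\theta)$ is a fixed hyperplane. For an arbitrary compact metric parameter space and $\rank B(\theta)\ge 2$, the suitable feedbacks are dense if the covering dimension is at most one, and nowhere dense otherwise. No assumption on the Kronecker or Hermite indices is made.
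\end{abstract}

\end{frontmatter}

\section{Introduction}

Ensemble control is concerned with steering a whole family of systems by one input. For a continuous family of linear systems $(A(\theta),B(\theta))$ the basic property is uniform ensemble reachability: every continuous family of states can be approximated, uniformly in $\theta$, with an input that does not depend on $\theta$. Necessary conditions and sufficient conditions are given in \cite{HS,DS}, and eigenvalues shared by several members of the family are studied in \cite{LZT}. The positive results mostly concern intervals and arcs. For circles a negative result with one input is known, cf.~\cite{DS} and the discussion in \cite[Section~1.1]{Chen}. Real-analytic families with two or more real parameters are never uniformly ensemble reachable \cite{Chen}.

Parameter-dependent feedback has long been used for pole shifting, cf.~\cite{HautusSontag,Wiid}. Sch\"onlein \cite{S} observed that it can also create ensemble reachability. He proved that a pointwise reachable pair over a Jordan arc is feedback equivalent to a uniformly ensemble reachable pair if its Kronecker indices are constant. Sch\"onlein and Wirth \cite[Theorem~3.13]{SW} obtain the property by state feedback alone, for constant Hermite indices and suitable planar parameter sets. They also prove Heymann's lemma over intervals and circles without any assumption on the indices. Both papers reduce to a single input and move the eigenvalues so that different parameters have disjoint spectra. If two eigenvalue curves cross transversally, this requires a gain of a definite size. Over a circle a single input is never enough.

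We ask \emph{how much feedback is really needed}. Over a finite graph we show that an arbitrarily small gain suffices, and indeed that a generic continuous feedback works, provided that $B$ does not reduce to a single input along an arc. If it does, the suitable feedbacks are nowhere dense. They exist if and only if $B$ does not reduce to a single input along a Jordan curve. For pointwise reachable pairs both criteria depend only on the kernels of the matrices $B(\theta)$. If $B$ has rank at least two everywhere, we determine all compact metric parameter spaces over which a generic feedback works. They are the spaces of dimension at most one, planar or not. As in \cite{S}, all matrices are complex. Smallness refers to the supremum norm, and we claim no regularity of the feedback beyond continuity.

A small feedback cannot remove crossings or loops of the eigenvalue curves. We therefore keep them, and adjust the directions in the input space through which the eigenvalues are excited. The tools have classical origins. Our elementary feedbacks come from modal control and eigenvector assignment \cite{SimonMitter,Moore}. The approximation lemma adapts the duality proof of Runge's theorem, and the category arguments follow the pattern of the embedding theorems in \cite{HW}. That a polynomial module with two generators can be dense on a Jordan curve is known from polyanalytic approximation \cite{CPF}.

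Section~\ref{sec:problem} states the problem and collects known results. Section~\ref{sec:modes} introduces the elementary feedbacks and proves a reachability criterion for spectra that may separate the plane. Section~\ref{sec:main} contains the main results, Theorems~\ref{thm:graph} and~\ref{thm:dim}. In Section~\ref{sec:osc} we apply them to a chain of harmonic oscillators.

\section{Problem statement, notation and known results}\label{sec:problem}

Let $\p$ be a nonempty compact metric space. We write $C_{n,m}(\p)$ for the separable Banach space of continuous maps $\p\to\C^{n\times m}$ with the supremum norm, and $C_n(\p):=C_{n,1}(\p)$. For $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ we consider
\begin{align*}
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t)
\qquad\text{or}\qquad
x_{t+1}(\theta)=A(\theta)x_t(\theta)+B(\theta)u_t
\end{align*}
with initial state zero. The pair is \emph{uniformly ensemble reachable} if the states attained in finite time are dense in $C_n(\p)$. Let $\Rs(A,B)$ be the closed linear span of the columns of $B,AB,A^2B,\dots$. Uniform ensemble reachability is equivalent to $\Rs(A,B)=C_n(\p)$. This is immediate in discrete time, and is \cite[Theorem~3.1.1]{Triggiani} in continuous time.

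By Tietze's theorem the property passes to closed subsets of $\p$. In particular, the pair has to be \emph{pointwise reachable}, i.e.\ each $(A(\theta),B(\theta))$ is reachable. The Hautus test for finite subfamilies is also necessary, cf.~\cite{HS}:
\begin{enumerate}
\item[(N)] If $\theta_1,\dots,\theta_r$ are distinct and $w_i$ are left eigenvectors of $A(\theta_i)$ for a common eigenvalue, then the rows $w_iB(\theta_i)$ are linearly independent.
\end{enumerate}
Indeed, if $\sum c_iw_iB(\theta_i)=0$, the functional $f\mapsto\sum c_iw_if(\theta_i)$ annihilates $\Rs(A,B)$.

\medskip
{\it Problem statement}: Let $(A,B)$ be pointwise reachable, write $A_F:=A+BF$ and put
\begin{align*}
\G(A,B):=\{F\in C_{m,n}(\p)\mid (A_F,B)\text{ is uniformly ensemble reachable}\}.
\end{align*}
When is this set dense, and when is it nonempty?
\medskip

Density means that $(A,B)$, and likewise every pair $(A_{F_0},B)$, can be made uniformly ensemble reachable by an arbitrarily small feedback. For $f\in C_n(\p)$ the condition $\operatorname{dist}(f,\Rs(A_F,B))<1/k$ is open in $F$. By separability $\G(A,B)$ is therefore a $G_\delta$ set. If it is dense, a generic feedback in the sense of Baire belongs to it.

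We say that $B$ is \emph{single-input on} $Q\subset\p$ if the matrices $B(\theta)$, $\theta\in Q$, vanish on a common hyperplane of $\C^m$. Equivalently, $B(\theta)=b(\theta)c$ on $Q$ with a column $b(\theta)$ and a constant row $c\neq0$. Since pointwise reachability gives $B(\theta)\neq 0$, the hyperplane equals $\ker B(\theta)$. For $m=1$ the condition always holds. A \emph{finite graph} is a space homeomorphic to a finite union of nondegenerate line segments in some $\R^N$.

Next we recall some dimension theory \cite{HW}. Let $X$ be a compact metric space. Then $\dim X\le1$ means that every open cover has a finite open refinement in which no three sets have a common point. We use the following facts.
\begin{enumerate}
\item[(D1)] If $X$ is a countable union of closed sets of dimension at most one, then $\dim X\le 1$.
\item[(D2)] If $\dim X\ge2$, there is a continuous $g\colon X\to\C$ with a \emph{stable zero}, i.e.\ every continuous function sufficiently close to $g$ has a zero.
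\item[(D3)] An open ball in $\R^N$ remains nonempty and path connected when a closed set of codimension at least two is removed.
\end{enumerate}
Suppose that $\dim X\le1$ and that $g\colon X\to\R^N$ is continuous. Take a fine cover $(U_i)$ as above, a subordinate partition of unity $(\rho_i)$ and any points $a_i$ close to $g(U_i)$. Then $\sum\rho_ia_i$ is close to $g$. Its image lies in the union of the points $a_i$ and the segments $[a_i,a_j]$ with $U_i\cap U_j\ne\emptyset$. We call such a map \emph{polygonal}.

We also use the Hartogs--Rosenthal theorem \cite[Chapter~II]{Gamelin}: if $K\subset\C$ is compact and has area zero, the functions $\zeta\mapsto(z-\zeta)^{-1}$, $z\notin K$, span a dense subspace of $C(K)$.

The next two lemmas are of a standard type, and we include proofs for completeness. For Lemma~\ref{lem:generic}~(b) compare \cite{Wiid} and \cite[Section~4]{SW}. The finite-dimensional results that we use can be found in \cite{Sontag}.

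\begin{lemma}\label{lem:avoid}
Let $\dim\p\le1$ and let $Z\subset\p\times\C^N$ be closed. Suppose that every fibre $Z_\theta$ is semialgebraic of real codimension at least two. Then the maps in $C_N(\p)$ whose graph misses $Z$ are dense.
\end{lemma}

\begin{proof}
After translating the fibres, it suffices to find such a map with values in a given open ball $\mathbb B$ around $0$. Choose a finite open cover $(V_a)$ of $\p$ and points $E_a\in\mathbb B$ with $E_a\notin Z_\theta$ for $\theta\in\overline{V_a}$. For each $\theta$ and all $a,b$ with $\theta\in\overline{V_a}\cap\overline{V_b}$, use (D3) to join $E_a$ to $E_b$ in $\mathbb B\setminus Z_\theta$. These paths avoid $Z_{\theta'}$ for all $\theta'$ in an open neighborhood $W_\theta$ of $\theta$. We take $W_\theta$ so small that it meets only those $\overline{V_a}$ which contain $\theta$.

Let $(U_i)$ be a finite open refinement of both covers in which no three sets meet. Fix indices with $U_i\subset V_{a(i)}$ and a subordinate partition of unity $(\rho_i)$. Suppose that $i<j$ and $U_i\cap U_j\neq\emptyset$. A set $W_\theta\supset U_i$ then meets $V_{a(i)}$ and $V_{a(j)}$. It thus provides a path $\gamma_{ij}\colon[0,1]\to\mathbb B$ from $E_{a(i)}$ to $E_{a(j)}$ that avoids all fibres over $U_i$. Put $E:=E_{a(i)}$ where $\rho_i=1$, and $E:=\gamma_{ij}\circ\rho_j$ where $\rho_i+\rho_j=1$. These definitions agree on overlaps and give the required continuous map.
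\end{proof}

\begin{lemma}\label{lem:generic}
Let $\dim\p\le1$ and let $(A,B)$ be pointwise reachable.
\begin{enumerate}
\item[(a)] Let $z\in\C$. For a dense set of $F\in C_{m,n}(\p)$, every $A_F(\theta)$ has simple eigenvalues, none of which equals $z$ and at most one of which lies on the line $z+\R$.
\item[(b)] For all $\lambda_1,\dots,\lambda_n\in C(\p)$ there is an $F\in C_{m,n}(\p)$ such that $A_F(\theta)$ has the eigenvalues $\lambda_1(\theta),\dots,\lambda_n(\theta)$ for every $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The pairs $(\theta,F)\in\p\times\C^{m\times n}$ violating the assertion form a closed set with semialgebraic fibres. Fix $\theta$. The discriminant of the characteristic polynomial and its value at $z$ are polynomials in $F$. They are nonzero by the pole-shifting theorem, so their zero sets have real codimension at least two. Elsewhere the eigenvalues are locally holomorphic in $F$, with differentials $E\mapsto w_jBEx_j$, where $(w_j)$ and $(x_j)$ are dual bases of left and right eigenvectors. These differentials are independent, because $w_jB\neq0$. Hence two eigenvalues lie on $z+\R$ only in real codimension two, and Lemma~\ref{lem:avoid} applies.

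(b) For fixed $\theta$, Heymann's lemma shows that $\det(Bv,A_FBv,\dots,A_F^{n-1}Bv)$ is a nonzero polynomial in $(F,v)$. Lemma~\ref{lem:avoid} gives continuous $F$ and $v$ such that $(A_F,Bv)$ is pointwise reachable. Ackermann's formula gives a continuous row $f$ that assigns the eigenvalues for this pair. The feedback $F+vf$ is as required.
\end{proof}

\section{Elementary feedbacks and a criterion for ensemble reachability}\label{sec:modes}

In this section $(A,B)$ is pointwise reachable. We call $F\in C_{m,n}(\p)$ \emph{simple} if every $A_F(\theta)$ has $n$ distinct eigenvalues. A \emph{mode} of a simple feedback is a pair $s=(\theta,\zeta)$ in which $\zeta$ is an eigenvalue of $A_F(\theta)$. We write $\pi(s):=\theta$ and $\lambda(s):=\zeta$. The modes form a compact metric space $\Sigma$, and $\pi\colon\Sigma\to\p$ is an $n$-sheeted covering. Thus $\Sigma$ is a finite graph if $\p$ is one, and $\dim\Sigma\le1$ if $\dim\p\le 1$. We call $K:=\lambda(\Sigma)$ the \emph{spectrum}.

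Let $\Pi(s)$ be the spectral projection and $w$ a left eigenvector of the mode $s$. By reachability $wB(\theta)\neq0$, and we scale $w$ so that
\begin{align*}
y(s):=wB(\theta)\in\C^{1\times m}
\end{align*}
has Euclidean norm one. This fixes $y(s)$ up to a factor of modulus one. The line $[y(s)]$ is the \emph{direction} of the mode. As $\Pi(s)$ has rank one,
\begin{align}\label{eq:rankone}
\|\Pi(s)B(\theta)v\|=\|\Pi(s)B(\theta)\|\,|y(s)v|\qquad\text{for all }v\in\C^m .
\end{align}

Every $F'$ close to $F$ is simple, and each mode of $F$ has a unique nearest mode of $F'$ over the same parameter. We use this to regard $\lambda_{F'}$, $\Pi_{F'}$ and $[y_{F'}]$ as functions on the fixed space $\Sigma$. They are jointly continuous in $F'$ and $s$. Locally on $\Sigma$, the vectors $w$ and $y$ can be chosen jointly continuous as well. We omit the index when the feedback is clear.

\begin{lemma}\label{lem:moves}
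Let $F\in C_{m,n}(\p)$ and let $U\subset\p$ be open. Suppose that on $\overline U$ the matrix $A_F$ has continuous, pointwise distinct eigenvalues $\lambda_1,\dots,\lambda_n$ and continuous left eigenvectors $w_j$ such that the rows $y_j=w_jB$ have norm one. Let $t\in C(\p)$ be supported in $U$.
\begin{enumerate}
\item[(a)] {\rm(Shift)} The feedback $F+t\,y_1^*w_1$ gives the eigenvalues $\lambda_1+t,\lambda_2,\dots,\lambda_n$, and the direction of the first one is still $[y_1]$.
\item[(b)] {\rm(Turn)} Let $y_1,y_2$ be independent on $\overline U$, and let $u$ be the solution of $y_1u=1$, $y_2u=0$ of least norm. The feedback $F+t(\lambda_1-\lambda_2)u\,w_2$ leaves all eigenvalues unchanged and replaces $[y_1]$ by $[y_1+ty_2]$.
\end{enumerate}
For a simple feedback $F$ the following holds in addition.
\begin{enumerate}
\item[(c)] For every $\e>0$, each continuous map $\Sigma\to\C$ that is sufficiently close to $\lambda_F$ equals $\lambda_{F'}$ for some $F'$ with $\|F'-F\|<\e$.
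\end{enumerate}
\end{lemma}

\begin{proof}
Denote the new feedback by $F'$, and let $x_j$ be right eigenvectors of $A_F$, so that $w_ix_j=0$ for $i\ne j$. In (a) we have $A_{F'}x_j=\lambda_jx_j$ for $j\neq1$, and $w_1A_{F'}=(\lambda_1+t)w_1$. In (b) we have $A_{F'}x_j=\lambda_jx_j$ for $j\ne2$, and
\begin{align*}
w_2A_{F'}=\lambda_2w_2,\qquad (w_1+tw_2)A_{F'}=\lambda_1(w_1+tw_2).
\end{align*}
For (c), fix a finite partition of unity on $\Sigma$ with small supports. Use it to split the desired change of $\lambda$ into pieces, and realize these by successive shifts. Each shift has norm at most $\|t\|\,\|w_1\|$, and the normalized eigenvectors are uniformly bounded for feedbacks near $F$.
\end{proof}

The rows $y_1(\theta),\dots,y_n(\theta)$ span the row space of $B(\theta)$. Hence \emph{every mode over a parameter with $\rank B(\theta)\ge2$ can be turned near that parameter}. Shifts and turns may change the directions of the other modes. They do so only over the support of $t$, and only slightly if $t$ is small.

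For a simple feedback, (N) applied to $(A_F,B)$ says that modes with a common eigenvalue have independent directions. We combine it with the following condition on a point $z\in\C$.
\begin{enumerate}
\item[(R$_z$)] We have $z\notin K$, and the columns of $(zI-A_F)^{-1}B$ belong to $\Rs(A_F,B)$.
\end{enumerate}

\begin{theorem}\label{thm:criterion}
Let $F$ be simple. Suppose that $K$ has area zero, that $(A_F,B)$ satisfies {\rm(N)}, and that {\rm(R$_z$)} holds for all $z\in(\Q+i\Q)\setminus K$. Then $F\in\G(A,B)$.
\end{theorem}

\begin{proof}
Consider the bounded operator
\begin{align}\label{eq:Psi}
\Psi\colon C_m(K)\to C_n(\p),\qquad
(\Psi\phi)(\theta):=\sum_{\pi(s)=\theta}\Pi(s)B(\theta)\phi(\lambda(s)).
\end{align}
It maps $\zeta^kv$ to $A_F^kBv$ and $(z-\zeta)^{-1}v$ to $(zI-A_F)^{-1}Bv$. By (R$_z$), continuity in $z$ and the Hartogs--Rosenthal theorem, its range lies in $\Rs(A_F,B)$.

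It remains to show that the range is dense. Let $f\in C_n(\p)$ and $\e>0$. By (N), for each $\zeta\in K$ there is a $v_\zeta\in\C^m$ such that
\begin{align*}
\Pi(s)\big(B(\pi(s))v_\zeta-f(\pi(s))\big)=0\qquad\text{whenever }\lambda(s)=\zeta.
\end{align*}
As $\Sigma$ is compact, the left-hand side has norm less than $\e$ whenever $\lambda(s)$ lies in a suitable neighborhood of $\zeta$. Take a finite partition of unity $(\rho_j)$ on $K$ subordinate to such neighborhoods of points $\zeta_j$, and put $\phi:=\sum\rho_jv_{\zeta_j}$. The projections over each parameter add up to the identity, so $\|\Psi\phi-f\|\le n\e$.
\end{proof}

Runge's theorem gives (R$_z$) on the unbounded component of $\C\setminus K$. The next lemma carries it into other components. A \emph{wall} of a compact set $K\subset\C$ is an open disc $\Delta$ together with a diameter that contains $K\cap\Delta$. A \emph{gate} in the wall is a pair $(\zeta_0,V)$ consisting of a point $\zeta_0\in\Delta$ on this diameter and a subspace $V\subset\C^m$.

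\begin{lemma}\label{lem:gates}
Let $\Delta_1,\dots,\Delta_r$, $r\ge0$, be disjoint walls of a compact set $K$. Suppose that each wall has finitely many gates, at distinct points, whose subspaces together span $\C^m$. Let $\Omega$ be the unbounded component of $(\C\setminus K)\cup\Delta_1\cup\dots\cup\Delta_r$. There are numbers $\omega_k>0$, depending only on these data, with the following property.

Let $F$ be simple with spectrum $K$. Suppose that for every gate $(\zeta_0,V)$ and all large $k$,
\begin{align}\label{eq:flat}
|y(s)v|\le\omega_k\|v\|\qquad\text{whenever }v\in V\text{ and }|\lambda(s)-\zeta_0|<1/k.
\end{align}
Then {\rm(R$_z$)} holds for all $z\in\Q+i\Q$ that lie in $\Omega\setminus K$.
\end{lemma}

\begin{proof}
Let $k$ be so large that the open discs of radius $1/k$ around the gate points are disjoint and lie in their walls. Let $Y_k$ be the space of all $\psi\in C_m(K)$ that vanish outside these discs and take values in $V$ on the disc of each gate $(\zeta_0,V)$. We claim that for $z\in\Omega\setminus K$ and $v\in\C^m$, the function $(z-\zeta)^{-1}v$ is a uniform limit of sums $p+\psi$, where $p$ is a $\C^m$-valued polynomial and $\psi\in Y_k$.

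Let $\nu$ be a row of $m$ complex measures on $K$ that annihilates all these sums. Its Cauchy transform
\begin{align*}
h(z):=\int_K\frac{\mathrm d\nu(\zeta)}{z-\zeta}
\end{align*}
is holomorphic off $K$ and vanishes for large $|z|$. If $(\zeta_0,V)$ is a gate in $\Delta_j$ and $v\in V$, the scalar measure $\nu v$ vanishes near $\zeta_0$. Hence $hv$ extends holomorphically to a connected open set that contains both open halves of $\Delta_j$. Such vectors $v$ span $\C^m$. So, if $h$ vanishes on a nonempty open subset of $\Delta_j\setminus K$, it vanishes on all of $\Delta_j\setminus K$.

Consequently, the points of $\Omega$ having a neighborhood $N$ with $h=0$ on $N\setminus K$ form a nonempty set that is open and closed in $\Omega$. Thus $h=0$ on $\Omega\setminus K$, and the claim follows from the Hahn--Banach theorem.

Now consider the countably many functions $(z-\zeta)^{-1}v$ in which $z\in\Q+i\Q$ lies in $\Omega\setminus K$ and $v$ is a standard basis vector. Let $(\phi_k)$ be a sequence containing each of them infinitely often. For large $k$ choose a polynomial $p_k$ and $\psi_k\in Y_k$ with $\|\phi_k-p_k-\psi_k\|<1/k$, and put
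\begin{align*}
\omega_k:=\frac1{k(1+\|\psi_k\|)}.
\end{align*}
If $F$ satisfies \eqref{eq:flat}, then $|y(s)\psi_k(\lambda(s))|\le1/k$ for all modes $s$ and all large $k$. By \eqref{eq:rankone} and \eqref{eq:Psi} we get $\Psi\psi_k\to0$, and hence $\Psi\phi_k-\Psi p_k\to0$. Since $\Psi p_k\in\Rs(A_F,B)$, the lemma follows.
\end{proof}

\section{Main Results}\label{sec:main}

We begin with finite graphs, where both questions have a complete answer.

\begin{theorem}\label{thm:graph}
Let $\p$ be a finite graph and let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ be pointwise reachable.
\begin{enumerate}
\item[(a)] If $B$ is single-input on no Jordan arc in $\p$, then $\G(A,B)$ is a dense $G_\delta$ subset of $C_{m,n}(\p)$. Otherwise $\G(A,B)$ is nowhere dense.
\item[(b)] The set $\G(A,B)$ is nonempty if and only if $B$ is single-input on no Jordan curve in $\p$. In this case $F\in\G(A,B)$ can be chosen so that all eigenvalues of all $A_F(\theta)$ lie in a prescribed nonempty open set.
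\end{enumerate}
\end{theorem}

Thus, whenever uniform ensemble reachability can be achieved, it can be achieved together with exponential stability. When $\p$ is an interval, the existence statement in (b) also follows by combining \cite[Section~4]{SW} with the single-input argument of \cite[Theorem~2]{S}, and we do not claim it as new.

The proof needs some preparation. A parameter is called \emph{flexible} if $B$ is single-input on none of its neighborhoods, and a mode is flexible if its parameter is. A map from a finite graph to $\C$ is a \emph{drawing} if, for some subdivision of the graph,
\begin{itemize}
\item it maps every edge homeomorphically onto a segment, and
\item it is injective except for finitely many \emph{crossings}, at each of which exactly two of these segments meet transversally at interior points.
\end{itemize}
Every continuous map is a uniform limit of drawings. To see this, subdivide finely, move the images of the vertices into general position and interpolate linearly.

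\begin{proposition}\label{prop:drawing}
In the setting of Theorem~\ref{thm:graph}, let $F$ be simple and let $\lambda\colon\Sigma\to\C$ be a drawing. Assume that
\begin{enumerate}
\item[(i)] the modes at the crossings are flexible;
\item[(ii)] there is a finite set $S$ of flexible modes, none at a vertex or a crossing, such that $K\setminus\lambda(S)$ contains no Jordan curve.
\end{enumerate}
Then $F$ is a limit of elements of $\G(A,B)$ with the same spectrum $K$.
\end{proposition}

\begin{proof}
We make finitely many arbitrarily small changes of $F$. They are turns and \emph{reparametrizations}. The latter replace $\lambda$ by $\lambda\circ g$, where $g$ is a homeomorphism of a short interval $N$ inside an edge that fixes the endpoints of $N$. By Lemma~\ref{lem:moves}~(a) this is achieved by one shift, which preserves the directions on $N$ and is small if $N$ is short. Both operations preserve $K$ and the crossing points in $\C$, and $\lambda$ remains a drawing.

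We will use the following observation. Let $s$ be a flexible mode inside an edge, and let $c\ne0$ be a row. There are modes $s'\neq s$ arbitrarily close to $s$ such that $B(\pi(s'))$ does not vanish on $\ker c$. If $[y(s')]=[c]$, this forces $\rank B(\pi(s'))\ge2$, so $s'$ can be turned. In either case we obtain
\begin{align}\label{eq:differ}
[y(s')]\neq[c],
\end{align}
if necessary after an arbitrarily small turn supported arbitrarily close to $\pi(s')$.

\medskip
{\it Step~1: The crossings.} Let $s_1,s_2$ be the modes at a crossing. Their parameters are distinct. Apply \eqref{eq:differ} with $s=s_1$ and $c=y(s_2)$, and then reparametrize with $g(s')=s_1$. Both changes are made away from $\pi(s_2)$, and the interval $N$ is chosen to avoid $S$ and the other crossing modes. The crossing is now formed by $s'$ and $s_2$, which have different directions. This persists under small later changes. Treating the crossings one after another, we obtain (N). We keep all further changes so small that (N) is preserved.

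\medskip
{\it Step~2: Walls and gates.} For $s\in S$ choose pairwise disjoint small discs $\Delta_s$ centered at $\lambda(s)$, each meeting $K$ in a diameter and containing no vertex or crossing. By (ii), the set $K\setminus\bigcup\Delta_s$ is a polygonal forest, so its complement is connected. Hence the set $\Omega$ of Lemma~\ref{lem:gates} contains $\C\setminus K$.

Apply \eqref{eq:differ} successively to each $s\in S$ with $c=y(s)$, turning away from $\pi(s)$. Each wall then contains the eigenvalues of two modes with different directions. This is an open condition on the two modes. We may therefore choose all these $2|S|$ modes over distinct parameters. To each of them, say $\sigma$, we attach the gate $(\lambda(\sigma),\ker y(\sigma))$. Two different hyperplanes span $\C^m$, so Lemma~\ref{lem:gates} applies and provides numbers $\omega_k$.

\medskip
{\it Step~3: The estimate \eqref{eq:flat}.} Around each mode $\sigma$ chosen in Step~2 take a short interval $N$ that $\lambda$ maps into the wall, such that the sets $\pi(N)$ are pairwise disjoint. Identify $N$ with $[-\rho,\rho]$ by means of the signed distance of the eigenvalue from $\lambda(\sigma)$. Fix $k_0>1/\rho$. By continuity of the direction, there are numbers $\rho>r_{k_0}>r_{k_0+1}>\dots$ tending to zero such that
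\begin{align*}
|y(s)v|\le\omega_k\|v\|\qquad\text{for }s\in[-r_k,r_k],\ v\in\ker y(\sigma).
\end{align*}
Reparametrize by an odd increasing homeomorphism $g$ of $[-\rho,\rho]$ with $g(r_k)=1/k$ for $k\geq k_0$. The directions on $N$ do not change. For large $k$, the modes whose new eigenvalue is within $1/k$ of the gate point all lie in $[-r_k,r_k]$. The shifts belonging to different gates have disjoint supports, so \eqref{eq:flat} holds at every gate.

The spectrum is a finite union of segments and has area zero. By Lemma~\ref{lem:gates} and Theorem~\ref{thm:criterion}, the resulting feedback belongs to $\G(A,B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
{\it Step~1: Density.} If $B$ is single-input on no arc, every parameter is flexible. By Lemma~\ref{lem:generic}~(a) and Lemma~\ref{lem:moves}~(c), the simple feedbacks for which $\lambda$ is a drawing are dense. For such a feedback, the vertices and crossings cut $K$ into finitely many open segments. Let $S$ contain one mode for each of these and apply Proposition~\ref{prop:drawing}.

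\medskip
{\it Step~2: Nowhere density.} Let $B$ be single-input on an arc $J$. Let $F$ be simple and let $s$ be a mode over $J$. Choose two disjoint arcs $J_1,J_2\subset\pi^{-1}(J)$ close to $s$, and a small $r>0$. By Tietze's theorem and Lemma~\ref{lem:moves}~(c), there is an $F'$ close to $F$ such that $\lambda_{F'}$ maps these arcs homeomorphically onto $\lambda_F(s)+[-r,r]$ and $\lambda_F(s)+i[-r,r]$, respectively.

For every $F''$ near $F'$, the function $\lambda_{F''}(s_1)-\lambda_{F''}(s_2)$ has a zero on $J_1\times J_2$, by the Poincar\'e--Miranda theorem. All modes over $J$ have the same direction, so (N) fails for $F''$. Since simple feedbacks are dense, this completes the proof of (a).

\medskip
{\it Step~3: Necessity in (b).} This is the obstruction for one input mentioned in the introduction. We give an argument that allows multiple eigenvalues. Suppose that $B=bc$ on a Jordan curve $Q$ and that $F\in\G(A,B)$. Then $(A_F,b)$ is uniformly ensemble reachable over $Q$.

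Let $\gamma\colon\R/\mathbb Z\to Q$ be a homeomorphism. On $[0,n]$ we can choose a continuous eigenvalue $\mu(\tau)$ of $A_F(\gamma(\tau))$, cf.~\cite[Section~II.5.2]{Kato}. By (N), the equality $\mu(\tau)=\mu(\tau')$ implies $\tau'-\tau\in\mathbb Z$. Two of the numbers $\mu(0),\dots,\mu(n)$ coincide. Choose $\tau<\tau'$ with $\mu(\tau)=\mu(\tau')$ and with $\tau'-\tau$ minimal. Then $\Gamma:=\mu([\tau,\tau'])$ is a Jordan curve, and $\gamma([\tau,\tau'])=Q$.

Let $\phi\in C(Q)$ be real and nonconstant, and choose polynomials with $p_k(A_F)b\to\phi b$ uniformly on $Q$. By reachability and compactness, $|wb(\theta)|$ is bounded away from zero for all left eigenvectors $w$ of $A_F(\theta)$ of norm one and all $\theta\in Q$. Multiplying by these eigenvectors, we find that $p_k\circ\mu\to\phi\circ\gamma$ uniformly. By the maximum principle, the $p_k$ converge uniformly on the closed domain bounded by $\Gamma$. The limit is holomorphic inside and real on $\Gamma$, and is therefore constant. This contradicts the choice of $\phi$.

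\medskip
{\it Step~4: Sufficiency in (b).} Fix a subdivision of $\p$ without loops or multiple edges. Let $T$ consist of all vertices and all closed edges on which $B$ is single-input. Two such edges with a common vertex have the same hyperplane $\ker B$. By hypothesis, $T$ is therefore a forest.

Every remaining edge contains infinitely many flexible points. Otherwise $\ker B$ would be a constant hyperplane on each of the finitely many open intervals between them. Since $B$ is continuous and nowhere zero, the hyperplanes of adjacent intervals would agree, and the edge would belong to $T$.

Choose $n$ disjoint open discs of equal radius in the prescribed open set. Draw $T$ in the first disc without crossings. Its complement in the disc is connected. So we can draw the remaining edges as polygonal arcs in general position that meet the image of $T$ only at their endpoints. The crossings cut these arcs into finitely many pieces. Mark an interior point of each piece, avoiding corners. Every Jordan curve in the figure contains a whole piece, and hence a marked point.

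Since each remaining edge has infinitely many flexible points, we can parametrize its arc so that all crossings and marked points are attained at flexible parameters. This defines a drawing $\lambda_1\colon\p\to\C$. Let $\lambda_2,\dots,\lambda_n$ be its translates into the other discs. Lemma~\ref{lem:generic}~(b) provides a feedback with these eigenvalues, and Proposition~\ref{prop:drawing} applies to it.
\end{proof}

\begin{remark}
The restricted feedback transformations of \cite{S} also allow a continuous change of the state coordinates and the replacement of $B$ by $BU$, where $U(\theta)$ is continuous and upper triangular with unit diagonal. Theorem~\ref{thm:graph} settles this version too. \emph{A pointwise reachable pair over a finite graph is restricted feedback equivalent to a uniformly ensemble reachable pair if and only if there is no Jordan curve on which the first $m-1$ columns of $B$ vanish.}

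Indeed, state coordinates do not affect ensemble reachability, and $BU=B$ wherever these columns vanish. Conversely, consider an edge on which $B=bc$ with $c_j\ne0$ for some $j<m$. Take $U=I+\phi\,e_je_m^\top$ there, where $\phi\neq0$ is supported inside the edge. Then $BU$ is not single-input on that edge. Do this on all such edges, put $U=I$ elsewhere, and apply Theorem~\ref{thm:graph}~(b) to $(A,BU)$.
\end{remark}

We now turn to arbitrary compact parameter spaces.

\begin{theorem}\label{thm:dim}
Let $\p$ be a compact metric space and let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ be pointwise reachable.
\begin{enumerate}
\item[(a)] If $\dim\p\le1$ and $\rank B(\theta)\ge2$ for all $\theta$, then $\G(A,B)$ is a dense $G_\delta$ subset of $C_{m,n}(\p)$.
\item[(b)] If $\dim\p\ge2$, then $\G(A,B)$ is nowhere dense.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps~1--3 prove (a). Simple feedbacks are dense by Lemma~\ref{lem:generic}. Fix one of them, and an open ball $\mathscr B$ around it on which the modes are identified with a fixed space $\Sigma$. By Baire's theorem it suffices to show that each hypothesis of Theorem~\ref{thm:criterion} holds on a residual subset of $\mathscr B$.

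\medskip
{\it Step~1: The area of the spectrum.} The set of feedbacks whose spectrum has area less than $1/k$ is open, by outer regularity of the area. It contains all $F$ for which $\lambda_F$ is polygonal. These are dense by Lemma~\ref{lem:moves}~(c).

\medskip
{\it Step~2: Condition (N).} Consider tuples consisting of a feedback and distinct modes. Call $(F,s_1,s_2,s_3)$ bad if the three eigenvalues agree. Call $(F,s_1,s_2)$ bad if the two eigenvalues agree and the two directions agree. A feedback that occurs in no bad tuple satisfies (N).

For each bad tuple we shall find a neighborhood $\mathscr N\times\prod D_j$, with $\mathscr N$ open and the $D_j$ compact and disjoint, such that the feedbacks without a bad tuple in $\prod D_j$ are dense in $\mathscr N$. By compactness they also form an open set. Countably many such neighborhoods cover all bad tuples, because the spaces involved are second countable. This will show that (N) is generic.

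For a bad triple of modes take $\mathscr N=\mathscr B$ and any disjoint compact neighborhoods $D_j$. Given $F\in\mathscr N$, approximate $\lambda_F$ on each $D_j$ by a polygonal map. A small translation of the second map makes its image meet the first in a finite set. A small translation of the third makes its image miss this set. By Tietze's theorem and Lemma~\ref{lem:moves}~(c), the three maps are realized by a feedback close to $F$.

For a bad pair of modes the two parameters are distinct. Let $[c]$ be the common direction. Over each of the two parameters choose a second mode whose direction $[\tilde y]$ differs from $[c]$, and continue it to nearby parameters and feedbacks. Choose $q_1\notin\ker c$, and $q_2\in\ker c$ such that $\tilde yq_2\neq0$ for both of these second modes. Put
\begin{align*}
\eta(s):=\frac{y(s)q_2}{y(s)q_1}.
\end{align*}
This depends only on the direction and vanishes at the given bad tuple. Choose $\mathscr N$, $D_1$ and $D_2$ so small that $\pi(D_1)\cap\pi(D_2)=\emptyset$, and that $yq_1$ and $\tilde y(q_2-\eta q_1)$ are bounded away from zero on $\mathscr N\times(D_1\cup D_2)$. If $\eta'$ is continuous and close to $\eta$, the turn with
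\begin{align*}
t=\frac{(\eta'-\eta)\,yq_1}{\tilde y\,(q_2-\eta'q_1)}
\end{align*}
replaces $\eta$ by $\eta'$. Here $t$ is extended, without increasing its norm, to disjoint small neighborhoods of $\pi(D_1)$ and $\pi(D_2)$.

Thus, for $F\in\mathscr N$, every continuous map $D_1\cup D_2\to\C^2$ close to $(\lambda,\eta)$ is realized by a feedback close to $F$: first adjust $\lambda$ by Lemma~\ref{lem:moves}~(c), then turn. Polygonal maps from $D_1$ and $D_2$ into $\C^2=\R^4$ have disjoint images after a suitable small translation of one of them. This removes all bad pairs in $D_1\times D_2$.

\medskip
{\it Step~3: Condition (R$_z$).} Fix $z\in\Q+i\Q$ and put $L:=z+\R$. It is an open condition on $F$ that $z\notin K$ and that the columns of $(zI-A_F)^{-1}B$ have distance less than $1/k$ from $\Rs(A_F,B)$. Hence (R$_z$) defines a $G_\delta$ set. To prove that this set is dense, it suffices to approximate a feedback $F\in\mathscr B$ as in Lemma~\ref{lem:generic}~(a). By compactness there is a $\delta>0$ such that, for all feedbacks near $F$, we have $z\notin K$ and
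\begin{align}\label{eq:one}
\text{at most one eigenvalue over each parameter is within $\delta$ of $L$.}
\end{align}

The rank assumption and compactness give a $\kappa>0$ with the following property. For each mode $s$ of $F$ there are a mode $\tilde s$ over the same parameter and a unit vector $v\in\ker y(s)$ with $|y(\tilde s)v|>2\kappa$. Let $0<\e<\kappa/2$. By uniform continuity there are $d>0$ and a neighborhood $\mathscr N$ of $F$, of radius less than $\e$, such that the following holds. On every set $W\subset\Sigma$ of diameter less than $d$ we can choose a continuous second mode, with direction $[\tilde y]$, and a fixed unit vector $v$ such that
\begin{align}\label{eq:partner}
|yv|<\e\quad\text{and}\quad|\tilde yv|>\kappa\qquad\text{on }\overline W,
\end{align}
for all feedbacks in $\mathscr N$. We take $d$ and $\mathscr N$ small enough for \eqref{eq:one} and $z\notin K$ to hold, and for continuous eigenvectors to exist over $\pi(\overline W)$.

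By Lemma~\ref{lem:moves}~(c) there is a feedback in $\mathscr N$ for which $\lambda=\sum\rho_ia_i$ is polygonal with respect to a cover $(U_i)$ by sets of diameter less than $d$. We choose the $a_i$ off $L$, and such that different segments meet $L$ in different points. Around these intersection points choose disjoint discs of radius less than $\delta$, each meeting only one segment and containing no $a_i$. They are walls of the new spectrum. The line $L$, and hence $z$, lies in the set $\Omega$ of Lemma~\ref{lem:gates}.

Let $\Delta$ be one of the walls, with segment $[a_i,a_j]$. The open set $W:=\lambda^{-1}(\Delta)$ lies in $U_i\cap U_j$, so \eqref{eq:partner} applies. Choose a basis $v_1,\dots,v_m$ of $\C^m$ so close to $v$ that each $v_l$ satisfies \eqref{eq:partner}. Choose distinct points $\zeta_1,\dots,\zeta_m\in\Delta$ on the diameter. Let $\chi_l\colon\C\to[0,1]$ be continuous functions with disjoint compact supports in $\Delta$ such that $\chi_l=1$ near $\zeta_l$. Turn the modes in $W$ with
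\begin{align*}
t:=-\sum_{l=1}^m(\chi_l\circ\lambda)\,\frac{yv_l}{\tilde yv_l}.
\end{align*}
The eigenvalues do not change, and the new direction annihilates $v_l$ whenever the eigenvalue is near $\zeta_l$.

By \eqref{eq:one}, the sets $\pi(W)$ belonging to different walls are disjoint, so these turns do not interfere. We have $|t|\le\e/\kappa$. By \eqref{eq:partner}, the sine of the angle between $[y]$ and $[\tilde y]$ exceeds $\kappa/2$, so the vector $u$ of Lemma~\ref{lem:moves}~(b) has norm at most $2/\kappa$. The total change of $F$ is therefore at most $C\e$, with $C$ independent of $\e$. For the gates $(\zeta_l,\C v_l)$, the left-hand side of \eqref{eq:flat} is zero for large $k$. Lemma~\ref{lem:gates} gives (R$_z$). This proves (a).

\medskip
{\it Step~4: Proof of (b).} By compactness and (D1), there is a $\theta_0$ all of whose closed neighborhoods have dimension at least two. Again by (D1), every neighborhood of $\theta_0$ contains a compact set of dimension at least two that misses $\theta_0$. Repeating this in smaller neighborhoods, we find $m+1$ disjoint compact sets $X_0,\dots,X_m$ of dimension at least two in any given neighborhood of $\theta_0$.

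Let $F$ be arbitrary. After adding a small constant matrix, we may assume that $A_F(\theta_0)$ has simple eigenvalues. Then Lemma~\ref{lem:moves}~(a) is available on a neighborhood $U$ of $\theta_0$. Put $\zeta:=\lambda_1(\theta_0)$. Given a small $\e>0$, choose the sets $X_l\subset U$ so that $|\lambda_1-\zeta|<\e$ on them. By (D2) and scaling, there are functions $g_l\in C(X_l)$ with $|g_l|<\e$ that have a stable zero. A shift with $\|t\|\le2\e$ achieves $\lambda_1=\zeta+g_l$ on each $X_l$. For this feedback and all nearby ones, $\zeta$ is an eigenvalue at $m+1$ distinct parameters. Since $m+1$ rows of length $m$ are dependent, (N) fails for all of them.
\end{proof}

We do not decide here when $\G(A,B)$ is nonempty in case (b). The following examples show the role of the second input and of the complex field.

\begin{example}\label{ex:sharp}
\begin{enumerate}
\item[(a)] Let $\p=[0,3]$ and $n=1$. Let $A$ be continuous with $A(\theta)=2\theta-1$ on $[0,1]$ and $A(\theta)=i(2\theta-5)$ on $[2,3]$. For $B=1$ the set $\G(A,B)$ is nonempty. The Poincar\'e--Miranda argument above shows that all its elements satisfy $\|F\|\ge1/2$. For $B(\theta)=(1,\ \delta\theta)$ with any $\delta\neq0$, Theorem~\ref{thm:graph}~(a) gives arbitrarily small suitable feedbacks. An arbitrarily weak second input thus removes the threshold.
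\item[(b)] Let $\p=[0,3\pi]$, $A(\theta)=\operatorname{diag}(\cos\theta,5)$ and $B=I_2$. Then $\G(A,B)$ is dense. For a small \emph{real} feedback, however, the eigenvalue near $\cos\theta$ is real and has at least three zeros, so (N) fails. The density statements are therefore false for real pairs if only real feedbacks are admitted.
\end{enumerate}
\end{example}

\section{A Chain of Harmonic Oscillators}\label{sec:osc}

Closed parameter curves arise when a translation-invariant system is Fourier transformed, cf.~\cite{BPD}. Consider an infinite chain of coupled oscillators in which open-loop forces act on the masses numbered $0$ and $d\ge1$:
\begin{align*}
\ddot q_k=q_{k+1}-2q_k+q_{k-1}-\alpha^2q_k+\delta_{k0}u_1+\delta_{kd}u_2,\qquad k\in\mathbb Z,\quad\alpha\in\R.
\end{align*}
The transform $q(\theta)=\sum_kq_ke^{ik\theta}$ leads to the parameter space $\p=\R/2\pi\mathbb Z$ and the pair
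\begin{align}\label{eq:chain}
A(\theta)=\begin{pmatrix}0&1\\2\cos\theta-2-\alpha^2&0\end{pmatrix},\qquad
B(\theta)=\begin{pmatrix}0&0\\1&e^{id\theta}\end{pmatrix}.
\end{align}
A feedback $F(\theta)$ corresponds to a translation-invariant change of the couplings and dampings.

\begin{proposition}
Let $(A,B)$ be given by \eqref{eq:chain}, and let $b_1$ be the first column of $B$.
\begin{enumerate}
\item[(a)] No continuous feedback makes $(A,b_1)$ uniformly ensemble reachable.
\item[(b)] If $d\ge2$, then $\G(A,B)$ contains no constant feedback. In particular, $(A,B)$ is not uniformly ensemble reachable.
\item[(c)] For every $d\ge1$, the set $\G(A,B)$ is a dense $G_\delta$ subset of $C_{2,2}(\p)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The vectors $b_1$ and $Ab_1$ form a basis, so both pairs are pointwise reachable. Part (a) follows from Theorem~\ref{thm:graph}~(b). If $d\ge2$, the parameters $\pm\pi/d$ are distinct, and for constant $F$ they have the same closed-loop pair. This contradicts (N) and proves (b). Finally, $\ker B(\theta)$ is spanned by $(e^{id\theta},-1)^\top$ and is constant on no arc. Theorem~\ref{thm:graph}~(a) gives (c).
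\end{proof}

In this example $B(\theta)$ has rank one, so the second input adds nothing for any individual member of the family. For the ensemble it makes the difference between no feedback working and a generic feedback working.

Finally, a nowhere dense set $\G(A,B)$ may still have zero in its closure. This happens for the single-input oscillators $\ddot q+\theta^2q=g(\theta)u$ of \cite[Section~5]{S}, where $\theta\in[-\theta^*,\theta^*]$ and $g$ is continuous and zero-free. For $\e>0$, the position feedback with gain $(\e^2+2i\e\theta)/g(\theta)$ produces the eigenvalues $\pm(\e+i\theta)$. They run injectively through two disjoint segments, so Theorem~\ref{thm:criterion} and Runge's theorem give uniform ensemble reachability. Here the open-loop eigenvalue curves overlap but can be pulled apart, in contrast to the crossing curves of Example~\ref{ex:sharp}~(a).

\begin{thebibliography}{99}

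\bibitem{BPD} B.~Bamieh, F.~Paganini, M.~A.~Dahleh, Distributed control of spatially invariant systems, IEEE Trans. Automat. Control 47 (2002).

\bibitem{CPF} J.~J.~Carmona, P.~V.~Paramonov, K.~Yu.~Fedorovskiy, On uniform approximation by polyanalytic polynomials and the Dirichlet problem for bianalytic functions, Sb. Math. 193 (2002).

\bibitem{Chen} X.~Chen, Controllability issues of linear ensemble systems over multi-dimensional parameterization spaces, arXiv:2003.04529.

\bibitem{DS} G.~Dirr, M.~Sch\"onlein, Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems, J. Differential Equations 283 (2021); arXiv:1810.09117.

\bibitem{Gamelin} T.~W.~Gamelin, Uniform Algebras, Prentice-Hall, 1969.

\bibitem{HautusSontag} M.~L.~J.~Hautus, E.~D.~Sontag, New results on pole-shifting for parametrized families of systems, J. Pure Appl. Algebra 40 (1986) 229--244.

\bibitem{HS} U.~Helmke, M.~Sch\"onlein, Uniform ensemble controllability for one-parameter families of time-invariant linear systems, Systems Control Lett. 71 (2014).

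\bibitem{HW} W.~Hurewicz, H.~Wallman, Dimension Theory, Princeton University Press, 1941.

\bibitem{Kato} T.~Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.

\bibitem{LZT} J.-S.~Li, W.~Zhang, L.~Tie, On separating points for ensemble controllability, arXiv:1908.05323.

\bibitem{Moore} B.~C.~Moore, On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment, IEEE Trans. Automat. Control 21 (1976).

\bibitem{S} M.~Sch\"onlein, Feedback equivalence and uniform ensemble reachability, arXiv:2106.00658.

\bibitem{SW} M.~Sch\"onlein, F.~Wirth, Ensemble feedback methods for families of linear systems, arXiv:2606.22192.

\bibitem{SimonMitter} J.~D.~Simon, S.~K.~Mitter, A theory of modal control, Information and Control 13 (1968).

\bibitem{Sontag} E.~D.~Sontag, Mathematical Control Theory, 2nd ed., Springer, 1998.

\bibitem{Triggiani} R.~Triggiani, Controllability and observability in Banach space with bounded operators, SIAM J. Control 13 (1975).

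\bibitem{Wiid} F.~G.~J.~Wiid, Approximating PA, Proc. Amer. Math. Soc. 103 (1988) 1192--1195.

\end{thebibliography}

\end{document}
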